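# Efficient Randomised Prediction for Laplacian Gaussian Fields on Any Fixed Graph in a Streaming Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study streaming prediction on an arbitrary fixed connected weighted graph with $n$ vertices. Labels are inserted and deleted, and marginals are requested in the Gaussian Markov random field defined by the graph Laplacian. The stream must be independent of the algorithm's random bits. After preprocessing in expected polynomial time, we insert or delete a label in $\mathcal O(\log n\log\log n)$ time. In $\mathcal O(\log n)$ time we draw a label whose expectation is *exactly* the posterior mean. With high probability these time bounds hold for every action. Averaging gives the mean to additive error $\epsilon$ and, for polynomially bounded weights, the variance to relative error $\epsilon$, in time $\epsilon^{-2}\,\mathrm{polylog}\,n$. The method rests on a decomposition of random walks that exists for every irreducible Markov chain and needs no small separators. For the mean at constant accuracy it is optimal: the best prediction time is $\Theta(\log n/\log t_u)$ for every worst-case update time $\log^2 n\le t_u\le n$.

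## 1 Introduction

We work in the streaming model of Herbster, Pasteris and Vitale [1], with the tree replaced by a connected graph $G$ having $n$ vertices, $m$ edges and positive weights $a_{uv}$. The graph is known in advance and does not change. On trial $t$ a vertex $v_t$ is announced, and we predict its label from the labels currently in force. We are then given either a label $y_t\in[-1,1]$, which overwrites any earlier label of $v_t$, or the symbol $\emptyset$, which erases it. The number of trials is unbounded. A stream is *oblivious* if it is independent of the algorithm's random bits.

For a binary Markov random field on a tree $T$, the algorithm of [1] performs each action in $\mathcal O(\chi^*(T))$ time, where the decomposition potential $\chi^*(T)$ is $\mathcal O(\log n)$. It depends on cutting $T$ into pieces with at most two boundary vertices, which is impossible in a general graph. Indeed, inference in binary fields on general graphs is NP-hard even without updates. The standard model for labelling such graphs is instead the Gaussian field [4] with density proportional to

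$$\exp\Big(-\tfrac12\sum_{\{u,v\}\in E(G)}a_{uv}(f_u-f_v)^2\Big).\tag{1}$$

Its posterior mean is the harmonic interpolation of the labels, also called label propagation. Recomputing it requires solving a linear system on every trial. A common way to gain speed is to replace $G$ by a path or a spanning tree [5, 6], but this changes the predictor.

We show that the field (1) itself admits randomised prediction in logarithmic time on every graph. The accuracy guarantees below are for oblivious streams. The time bounds hold for all actions simultaneously, with high probability over the preprocessing.

- **Exact sampling (Theorem 5).** With $\mathcal O(\log n\log\log n)$ time per update, we sample in $\mathcal O(\log n)$ time the first labelled vertex met by a random walk from $v_t$. Its label has expectation equal to the posterior mean. The sampler works for every irreducible Markov chain, reversible or not.
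- **Marginals (Theorem 6).** With $\epsilon^{-2}\,\mathrm{polylog}\,n$ time per action we estimate the posterior mean to within $\pm\epsilon$. If the ratio of the weights is polynomially bounded, we also estimate the posterior variance to within a factor $1\pm\epsilon$.
- **Optimality (Theorem 7).** For the mean at constant accuracy, and any worst-case update time $\log^2n\le t_u\le n$, our prediction time $\mathcal O(\log n/\log t_u)$ is optimal in the cell-probe model with $\Theta(\log n)$-bit words. The lower bound holds on trees, so in this range general graphs are no harder than the hardest trees.

One sampler occupies $\mathcal O(n\log n)$ words. It can be built in expected time $\mathcal O(m+H\log^3n)$, where $H$ is the largest expected hitting time. This is nearly linear on, for example, square grids and bounded-degree expanders. Alternatively it can be built in expected time $\mathcal O(n^3\log^2n)$, whatever the weights. We do not treat adaptive streams or changes to the graph.

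The idea is to decompose the walks instead of the graph. We start a walk at every vertex and merge the walks in rounds, so that each is a concatenation of $\mathcal O(\log n)$ shared pieces. An update must visit every piece containing the updated vertex, so the difficulty is to ensure that *every* vertex lies in few pieces. Uniformly random merging points already fail on a star, whose centre is likely to lie in a linear number of pieces. We choose the merging points by putting prices on the vertices.

**Related work.** Logarithmic-time inference on trees goes back to [3], and was refined to $\chi^*(T)$ in [1, 2]. For general graphs the closest results concern dynamic Schur complements. Durfee, Gao, Goranci and Peng [7] maintain Laplacian solutions on bounded-degree unweighted graphs in $\tilde{\mathcal O}(n^{11/12}\epsilon^{-5})$ time per operation, and effective resistances on weighted graphs in $\tilde{\mathcal O}(n^{5/6}\epsilon^{-6})$ time. This approach was developed further in [8, 9], still with polynomial time per operation. Recently, effective resistances have been maintained in polylogarithmic time on expanders [10], and in almost-linear total time in the incremental setting [11]. These works allow the edges to change, which we do not. To our knowledge, no polylogarithmic bound was known for changing labels on a general fixed graph, even at constant accuracy.

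Several of our ingredients have precedents. Stored walks that end at terminals, and their simulation one new step at a time, appear in [7]. Terminals are added to reduce congestion in [9], and short walks are stitched into long ones in [12]. Lemma 3 is a sampling version of a statement about stable committees in voting theory [13, 14], with walks as the voters, and our rounds resemble the iterated rounding of [14]. The lemma is proved by iterative reweighting, as in [15]. The lower bound adapts the marked-ancestor argument of Alstrup, Husfeldt and Rauhe [16].

## 2 Decomposing a random walk

In Section 2.2 we define a random forest that represents the walks from all starting vertices at once. Its height will govern the prediction time, and its *load* will govern the update time. In Section 2.3 we construct such a forest in which both are logarithmic.

### 2.1 Preliminaries

Let $P$ be the transition matrix of an irreducible Markov chain on a set $V$ of $n\ge4$ vertices, with $\mathcal O(m)$ nonzero entries. A *walk from $v$* is a trajectory $X_0=v,X_1,\dots$ of the chain. We write $\Pr_v$ and $\mathbb E_v$ for its law and expectation. For nonempty $S\subseteq V$ let $\tau_S:=\min\{j\ge0:X_j\in S\}$. Let $H$ be an upper bound on $\mathbb E_u\tau_{\{v\}}$ over all $u,v$.

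The *ranking* of a walk is the permutation $\pi=(\pi_1,\dots,\pi_n)$ that lists $V$ in order of first visit. For every $S$, the first element of $S$ in the ranking is $X_{\tau_S}$.

A *price vector* is a probability vector $\lambda$ on $V$, and $\lambda(U):=\sum_{u\in U}\lambda(u)$. For $\eta>0$, let $\mathrm{pre}(\pi,\lambda,\eta)$ be the longest prefix of $\pi$ whose total price is less than $\eta$. This prefix may be empty, or all of $\pi$.

Throughout, $c>0$ is an arbitrary fixed constant on which implied constants may depend. The online algorithms run on a RAM with $\Theta(\log n)$-bit words, and each label or weight occupies one word. Preprocessing uses unit-cost real arithmetic and uniform random reals.

### 2.2 Walk decompositions

**Definition 1.** *Let $D$ be a rooted forest in which each node $s$ carries a possibly empty list $W_s$ of distinct vertices, and each $v\in V$ has an entry node $s(v)$. The **route** of $v$ is the concatenation of the lists on the path from $s(v)$ to its root. The **height** of $D$ is the largest number of nodes on such a path. The **load** of $D$ is the largest number of lists containing any one vertex.*

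*A random such forest is a **walk decomposition** of $P$ if, for every $v$, keeping only the first occurrence of each vertex in the route of $v$ gives a sequence distributed as the ranking of a walk from $v$.*

Routes of different vertices may be strongly dependent. The definition does not mention a labelled set, so one decomposition serves all labelled sets.

The decomposition trees of [1] give a special case. Suppose $V$ is arranged in a rooted tree with $d$ levels so that every transition joins an ancestor and a descendant. For each non-root $z$, run an independent walk from $z$ until it first reaches a proper ancestor $z'$. List the vertices visited before then, and make $z'$ the parent of $z$ in $D$. Give the root a complete ranking. By the strong Markov property this is a walk decomposition. A vertex is listed only by itself and its ancestors, so the height and load are at most $d$. On a tree $T$, an optimal hierarchical cover gives $d\le\chi^*(T)+1$.

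On an expander this construction needs $d=\Omega(n)$. Our central result removes the dependence on the topology.

**Theorem 2.** *For every irreducible chain on $n$ vertices and every $2\le b\le n$, there is a walk decomposition which, with probability at least $1-n^{-c}$, has height $\mathcal O(\log n/\log b)$ and load $\mathcal O(b\log n)$.*

### 2.3 Computing a walk decomposition

Fix $\ell=\Theta(\log n)$ large enough that $\ell\ge2\ln n$ and $(3\ell+2)ne^{-\ell}\le n^{-c}$. We first find prices under which walks with a small budget rarely visit any given vertex.

**Lemma 3.** *Given a nonempty $A\subseteq V$ and $\eta>0$, we can generate a price vector $\lambda$ such that, with probability at least $1-ne^{-\ell}$,*

$$\sum_{z\in A}\Pr\nolimits_z\big(u\in\mathrm{pre}(\pi,\lambda,\eta)\big)\le36\,\eta|A|\qquad\text{for all }u\in V.\tag{2}$$

*Here $\pi$ is the ranking of a fresh walk. The procedure samples at most $\lceil\ell/\eta\rceil$ prefixes of rankings, and each vertex lies in at most $8\ell$ of them.*

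*Proof.* If $\eta>1$ then any $\lambda$ will do. Otherwise let $N:=\lceil\ell/\eta\rceil$, so that $\ell\le\eta N\le2\ell$. Give every vertex weight $1$. For $j=1,\dots,N$:

1. Let $\lambda_j$ be the current weights, normalised to sum to one.
2. Start a fresh walk at a uniformly random element of $A$, and call its ranking $\pi^j$.
3. Double the weight of every vertex in $\mathrm{pre}(\pi^j,\lambda_j,2\eta)$.

Return $\lambda:=\frac1N\sum_j\lambda_j$.

Let $\xi_j(u)$ indicate that $u$ is doubled in iteration $j$. Each iteration multiplies the total weight by at most $1+2\eta$. The final total is therefore at most $ne^{2\eta N}\le e^{5\ell}$, and so $\sum_j\xi_j(u)\le5\ell/\ln2\le8\ell$ for every $u$.

Given the earlier iterations, the mean of $\xi_j(u)$ is

$$q_j(u):=\frac1{|A|}\sum_{z\in A}\Pr\nolimits_z\big(u\in\mathrm{pre}(\pi,\lambda_j,2\eta)\big).$$

The conditional mean of $e^{-\xi_j(u)}$ is then $1-(1-e^{-1})q_j(u)\le e^{-q_j(u)/2}$. It follows that

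$$\mathbb E\exp\Big(\tfrac12\sum_jq_j(u)-\sum_j\xi_j(u)\Big)\le1.$$

By Markov's inequality and a union bound, with probability at least $1-ne^{-\ell}$ every $u$ satisfies

$$\sum_jq_j(u)\le2\sum_j\xi_j(u)+2\ell\le18\ell.$$

Now fix any permutation $\pi$, and let $U$ consist of $u$ and the vertices before it. If $\lambda(U)<\eta$, then $\lambda_j(U)<2\eta$ for more than half of the indices $j$. Thus

$$\mathbf 1\big[u\in\mathrm{pre}(\pi,\lambda,\eta)\big]\le\frac2N\sum_j\mathbf 1\big[u\in\mathrm{pre}(\pi,\lambda_j,2\eta)\big].$$

Average this over the ranking of a fresh walk from a uniform element of $A$. The right side becomes $\frac2N\sum_jq_j(u)\le36\ell/N\le36\eta$, which gives (2). □

**The construction.** Let $A_0:=V$. For $i=0,1,\dots$, while $A_i$ is nonempty, perform the following round.

1. Set $k_i:=|A_i|/(2b)$ and $\eta_i:=\ln(2b)/k_i$. Apply Lemma 3 to $A_i$ and $\eta_i$, obtaining $\lambda^i$.
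2. Form a set $M_i$ of merging points by including each $u\in V$ independently with probability $1-e^{-k_i\lambda^i(u)}$.
3. For each $z\in A_i$, create a node $(z,i)$ and run a fresh walk from $z$. The walk *stops* at the first time, possibly time $0$, at which either it is in $M_i$ or the distinct vertices it has visited, including the current one, have total price at least $\eta_i$.
   - If it stops at $z'$, let $W_{(z,i)}$ list the vertices visited strictly before the stop, in order of first visit. Put $z'$ into the set $A_{i+1}$ and make $(z',i+1)$ the parent of $(z,i)$.
   - If it visits all of $V$ without stopping, let $W_{(z,i)}$ be its ranking and make $(z,i)$ a root.

The entry node of $v$ is $(v,0)$. Walks that stop at the same vertex share their continuation.

*Proof of Theorem 2.*

**Height.** Condition on the earlier rounds and on $\lambda^i$. We have $\mathbb E|M_i|\le k_i$. If a walk stops outside $M_i$, then the shortest prefix of its ranking with price at least $\eta_i$ avoids $M_i$. The ranking of the unstopped walk is independent of $M_i$, so this has probability at most $e^{-k_i\eta_i}=1/(2b)$. Hence the conditional mean of $|A_{i+1}|$ is at most $k_i+|A_i|/(2b)=|A_i|/b$, and

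$$\Pr(A_i\ne\varnothing)\le\mathbb E|A_i|\le nb^{-i}.\tag{3}$$

In particular the construction ends almost surely. Let $h:=\lceil\ell/\ln b\rceil$, so that $h\le2\ell/\ln b\le3\ell$. The height exceeds $h$ with probability at most $ne^{-\ell}$.

**Load.** Fix $u$. Let $\pi^{z,i}$ be the ranking of the unstopped walk of node $(z,i)$. The list $W_{(z,i)}$ is contained in $\mathrm{pre}(\pi^{z,i},\lambda^i,\eta_i)$. Let $Y_i$ be the number of $z\in A_i$ for which this prefix contains $u$, and let $\bar Y_i$ be its mean given the earlier rounds and $\lambda^i$. Both are zero if round $i$ does not take place.

Conditionally, $Y_i$ is a sum of independent indicators, so the conditional mean of $2^{Y_i}$ is at most $e^{\bar Y_i}$. Therefore $\mathbb E\prod_{i<h}2^{Y_i}e^{-\bar Y_i}\le1$, and with probability at least $1-e^{-\ell}$,

$$\sum_{i<h}Y_i\le\frac1{\ln2}\Big(\ell+\sum_{i<h}\bar Y_i\Big).\tag{4}$$

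If (2) holds in round $i$, then $\bar Y_i\le36\eta_i|A_i|=72b\ln(2b)\le144\,b\ln b$. If it holds in each of the first $h$ rounds, the right side of (4) is at most $420\,b\ell$.

Take a union bound over the height, the $h$ applications of Lemma 3, and the $n$ instances of (4). The height is at most $h$ and the load at most $420\,b\ell$, except with probability $(h+2)ne^{-\ell}\le n^{-c}$.

**Distribution of the routes.** Fix $v$, and let $(z_0,0),(z_1,1),\dots$ be the path from $s(v)$ to its root. The walk of $(z_i,i)$ stops where the walk of $(z_{i+1},i+1)$ starts, so these walks join into one trajectory from $v$.

Reveal the randomness round by round. In round $i$, first reveal the pricing and $M_i$. Next reveal the walk from $z_i$, one step at a time, until it stops or covers $V$. Then reveal the other walks of the round. Whether the walk from $z_i$ takes another step is determined by what has been revealed. When it does step from a vertex $x$, the conditional law of that step is $P(x,\cdot)$.

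The joined trajectory, extended after its end by an independent walk, is therefore a walk from $v$. Its last piece covers $V$, so the extension does not affect its ranking. A stopping vertex omitted from one piece is the starting vertex of the next. Hence the first occurrences in the route of $v$ are exactly this ranking. □

**Lemma 4.** *The decomposition can be sampled in expected time $\mathcal O(m+bH\log^3n)$, or alternatively in expected time $\mathcal O(bn^3\log^2n)$.*

*Proof.* Say that a simulated walk *lists* $u$ if $u$ belongs to the prefix it generates in Lemma 3, or to its list in step 3. This is decided at its first visit to $u$. Each simulated step leaves a vertex that the walk lists.

By (3), the expected number of rounds is $\mathcal O(\log n/\log b)$. In one round, the expected number of walks listing $u$ is at most $8\ell+144\,b\ln b+n^2e^{-\ell}$, where the last term accounts for a failure of (2). So in total the expected number of walks listing any given vertex is at most some $\Lambda=\mathcal O(b\log^2n)$.

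In Lemma 3 we keep the weights unnormalised and store prefix sums of the reciprocals of their totals. Then $\lambda$ is obtained in constant time per vertex, iteration and doubling. All work other than simulation thus takes expected time $\mathcal O(n\Lambda)$.

For the first bound, we simulate each step in constant time using alias tables, which are built in $\mathcal O(m)$ time. Fix a vertex $r$ and let $\nu$ be the stationary distribution. We use two standard facts about irreducible chains [17, Chapter 2].

- A walk from $u\ne r$ makes on average $\nu(u)(\mathbb E_u\tau_{\{r\}}+\mathbb E_r\tau_{\{u\}})\le2H\nu(u)$ visits to $u$ before it reaches $r$.
- The expected time to cover $V$ from any start is at most $H(1+\ln n)$ (Matthews' bound).

Apply the strong Markov property at the first visit to each listed vertex. The steps that walks take before reaching $r$ number at most $\sum_u\Lambda\cdot2H\nu(u)=2\Lambda H$ in expectation. A walk continues beyond $r$ only if it lists $r$, so the other steps number at most $\Lambda H(1+\ln n)$ in expectation. Finally $H\ge(n-1)/2$, because the $n$ first-visit times of a walk are distinct. This gives the first bound.

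For the second bound, we jump from one first visit to the next. Suppose the visited set is $U\ne V$ and the current vertex is $x$. The law of the next new vertex is row $x$ of $(I-P_{U,U})^{-1}P_{U,V\setminus U}$, and the inverse exists by irreducibility. Updating the inverse when $U$ gains a vertex, by the block inversion formula, and computing this row take $\mathcal O(n^2)$ time. The expected number of jumps is at most $n\Lambda$. □

## 3 Streaming prediction and update via a walk decomposition

A prediction follows one route of the decomposition up to its first labelled vertex. An update touches only the lists containing the updated vertex.

### 3.1 Probabilistic preliminaries

Let $d_v:=\sum_ua_{uv}$ and $\mathrm{vol}:=\sum_vd_v$. The walk on $G$ has $P(v,u)=a_{uv}/d_v$. Let $S\ne\varnothing$ be the currently labelled set, let $y(\cdot)$ be its labels, and put $U:=V\setminus S$.

Conditioned on the labels, (1) is a proper Gaussian distribution on $\mathbb R^U$. Its precision matrix is the Laplacian block $L_{U,U}=\mathrm{diag}(d_U)(I-P_{U,U})$. The marginal at $v\in U$ has mean and variance

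$$\mu_v=\mathbb E_v\,y(X_{\tau_S}),\qquad\sigma_v^2=\big(L_{U,U}^{-1}\big)_{vv}=R(v,S).\tag{5}$$

Here $R(v,S)$ is the effective resistance between $v$ and $S$ when the weights are read as conductances; see [4] and [17, Chapter 3]. At a labelled vertex the mean is its label and the variance is zero. We also use the commute-time identity $\mathbb E_u\tau_{\{v\}}+\mathbb E_v\tau_{\{u\}}=\mathrm{vol}\cdot R(u,v)$ from [17, Chapter 3].

Noisy labels are handled by the two-level construction of [1]. Attach to each $v$ an observable leaf $\tilde v$, with edge weight equal to the precision of the Gaussian noise, and place the label on $\tilde v$. An unlabelled leaf integrates out of (1). Our results then apply to the enlarged graph.

### 3.2 The prediction, update and initialisation algorithm

For each node $s$ we keep the set $Q_s$ of positions in $W_s$ that hold labelled vertices. We store it in a van Emde Boas queue [18]. This uses $\mathcal O(1+|W_s|)$ space, supports insertion and deletion in $\mathcal O(\log\log n)$ worst-case time, and reports its minimum in constant time.

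```
Initialisation:
    sample a walk decomposition D as in Section 2.3
    for each node s:    Q_s ← empty
    for each vertex u:  Occ(u) ← {(s, j) : W_s[j] = u}

Prediction(v):          (the labelled set is nonempty)
    s ← s(v)
    while Q_s is empty
        s ← parent(s)
    output the vertex W_s[min Q_s] and its label

Update(u, y):
    if y ≠ ∅ and u is unlabelled
        for each (s, j) in Occ(u): insert j into Q_s
    if y = ∅ and u is labelled
        for each (s, j) in Occ(u): delete j from Q_s
    label(u) ← y
```

Figure 1: The sampling algorithm.

**Theorem 5.** *Let $P$ be any irreducible chain and let $2\le b\le n$. The algorithm in Figure 1 is initialised within either time bound of Lemma 4, and has the following properties.*

1. *On every trial of an oblivious stream on which the labelled set $S$ is nonempty, Prediction$(v)$ outputs each $x\in S$ with probability exactly $\Pr_v(X_{\tau_S}=x)$.*
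2. *With probability at least $1-n^{-c}$ over the initialisation, the space is $\mathcal O(bn\log n)$, every prediction takes $\mathcal O(\log n/\log b)$ time, and every update or deletion takes $\mathcal O(b\log n\log\log n)$ time.*

*Proof.* Updates preserve the meaning of the sets $Q_s$. A root lists every vertex, so the prediction loop ends, and it outputs the first element of $S$ on the route of $v$. As $v$ and $S$ are independent of $D$, the first claim follows from Definition 1.

A prediction spends constant time at each node on one path. An update performs one queue operation for each list containing the vertex. The number of nodes is at most $n$ times the height, and the total length of the lists is at most $n$ times the load. The second claim now follows from Theorem 2. Building the queues and the sets $\mathrm{Occ}(u)$ takes time linear in the size of $D$. □

For labels in $\{-1,1\}$, the output label is wrong on trial $t$ with probability exactly $|y_t-\mu_{v_t}|/2$, by (5). So over the trials on which a label arrives and $S\neq\varnothing$, the expected number of mistakes of a single decomposition is half the cumulative absolute loss of exact label propagation. Several decompositions give the whole marginal.

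**Theorem 6.** *Let $G$ be a connected weighted graph, let $2\le b\le n$, and let $n^{-c}\le\epsilon,\delta\le1/2$. Each of the following estimates is correct with probability at least $1-\delta$ on each trial of an oblivious stream with $S\ne\varnothing$.*

1. *We can estimate $\mu_v$ to within $\pm\epsilon$. The time and space bounds of Theorem 5 are multiplied by $\mathcal O(\epsilon^{-2}\log(1/\delta))$.*
2. *Given a hitting-time bound $H\le n^c$, we can estimate $\sigma_v^2$ to within a factor $1\pm\epsilon$. With $K=\mathcal O(\epsilon^{-2}\log(\delta^{-1}\log n))$, an update takes $\mathcal O(Kb\log n\log\log n)$ time and a prediction takes $\mathcal O(K\log n\log\log n/\log b)$ time. The space and initialisation bounds of Theorem 5 are multiplied by $K\,\mathrm{polylog}\,n$.*

*The space and per-action bounds hold simultaneously with probability at least $1-n^{-c}$.*

By the commute-time identity we may always take $H=n^3a_{\max}/a_{\min}$. So the second part applies, with a suitable $c$, whenever the ratio of the weights is polynomially bounded.

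*Proof.* We use independent copies of the algorithm in Figure 1. There are polynomially many, so after increasing the constant in Theorem 5 its bounds hold for all copies together.

**Mean.** Average the labels output by $\lceil2\epsilon^{-2}\ln(2/\delta)\rceil$ copies. By (5) and Theorem 5, they are independent variables in $[-1,1]$ with mean $\mu_v$. Hoeffding's inequality gives the claim.

**Variance.** Let $R^*:=2H/\mathrm{vol}$. For every nonempty $S$ and every $v\notin S$ we have $1/d_v\le R(v,S)\le R^*$. Put $g_j:=2^j/R^*$, and let $J_v\ge0$ be the largest $j$ with $g_j\le d_v$. Then $J_v\le\log_2(2H)=\mathcal O(\log n)$.

Before initialisation, attach to each $v$ new leaves $x_{v,0},\dots,x_{v,J_v}$ by edges of weights $g_0,\dots,g_{J_v}$. These leaves are never labelled. The enlarged graph has $\mathcal O(n\log n)$ vertices, volume at most $5\,\mathrm{vol}$, and pairwise resistances at most $3R^*$. Its hitting times are therefore at most $30H$. We build the $K$ copies on this graph.

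Write $R:=R(v,S)$. Hold $x_{v,j}$ at voltage $1$ and $S$ at voltage $0$. The other new leaves carry no current, so $v$ lies between resistances $1/g_j$ and $R$ in series. Hence

$$p_j:=\Pr\nolimits_v\big(\text{the walk reaches }x_{v,j}\text{ before }S\big)=\frac{g_jR}{1+g_jR}.\tag{6}$$

Each copy stores the position of each listed vertex in each list, in a static dictionary with constant worst-case lookup time [19]. One climb from $s(v)$ then decides whether $x_{v,j}$ precedes all of $S$ on the route of $v$, without any update. Let $\hat p_j$ be the fraction of copies in which it does. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$|\hat p_j-p_j|\le\epsilon/15\qquad\text{for all }0\le j\le J_v.$$

Assume this event. Since $g_0R\le1$, we have $\hat p_0\le0.6$. Bisection, which does not require the $\hat p_j$ to be monotone, finds an index $j$ with $\hat p_j\le0.6$ and either $j=J_v$ or $\hat p_{j+1}>0.6$. It evaluates $\mathcal O(\log\log n)$ of the estimates.

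For this index, $p_j\le2/3$. If $j=J_v$, then $g_j>d_v/2$. Otherwise $p_{j+1}>1/2$, so $g_{j+1}R>1$. In both cases $g_jR>1/2$, and so $p_j>1/3$. We output

$$\hat\sigma_v^2:=\frac{\hat p_j}{g_j(1-\hat p_j)}.$$

Both $p_j$ and $\hat p_j$ lie in $[1/4,3/4]$, where the derivative of $\ln\frac p{1-p}$ is at most $16/3$. By (6), $|\ln(\hat\sigma_v^2/R)|\le16\epsilon/45<\epsilon/2$, which gives the claim. □

## 4 A matching lower bound

In the cell-probe model, memory consists of $w$-bit cells with $w$-bit addresses, where $w\ge\log_2n$, and only memory accesses are charged. We allow unlimited preprocessing and free random bits. The following proof reduces from the marked-ancestor problem and follows the strategy of [16]. We give it in full so that it explicitly covers algorithms that may err.

**Theorem 7.** *Consider weighted trees with at most $n$ vertices, weights in $[1,n^2]$ and labels in $\{-1,1\}$. Suppose an algorithm makes at most $t_u\ge1$ probes per update and $t_q$ probes per prediction. Suppose also that, on each trial of each oblivious stream with $S\neq\varnothing$, it estimates $\mu_v$ to within $\pm1/2$ with probability at least $9/10$. Then*

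$$t_q=\Omega\big(\log n/\log(wt_u)\big).$$

*Consequently, for $w=\Theta(\log n)$ and $\log^2n\le t_u\le n$, the optimal prediction time for this task on all connected weighted graphs is $\Theta(\log n/\log t_u)$.*

*Proof.* Let $B:=\lceil\kappa w^4t_u\rceil$ for a large constant $\kappa$, and let $d:=\lfloor\log_B(n/2)\rfloor\le w$. Clearly $t_q\ge1$, so we may assume $d\ge1$. We show that $t_q\ge2d/5$.

**The instance.** Take the complete $B$-ary tree of depth $d$, and give weight $B^{2(d-i)}$ to the edges between depths $i-1$ and $i$. Label the root $-1$ during preprocessing. Call a vertex *marked* if it has label $+1$.

A walk from a leaf $x$ goes straight to the root with probability at least $1-d/B\ge0.9$. So $\mu_x\ge0.8$ if $x$ has a marked ancestor, counting $x$ itself, and $\mu_x\le-0.8$ otherwise. The sign of the estimate thus decides whether $x$ has a marked ancestor, with error probability at most $1/10$.

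Let $Y=(Y_a)$ mark the non-root vertices independently with probability $p:=1/(10d)$. The stream inserts the marks in epochs $d,d-1,\dots,1$, where epoch $i$ treats depth $i$ in a fixed order. It then requests a prediction at an independent uniform leaf $x$. Let $\rho$ be the algorithm's random string. All the runs below use the same $\rho$.

**Assigning cells to epochs.** We define disjoint random sets of cells $C_1,\dots,C_d$ in turn, without reference to $x$. Write $C_{<i}:=\bigcup_{j<i}C_j$. Let $Z_i$ record the addresses in $C_{<i}$ and their contents just before the prediction in the run on $Y$. Let $F_i$ consist of $\rho$, $Z_i$ and the marks at all depths other than $i$.

Draw $r:=60d$ fresh independent copies of $Y$ from its conditional law given $F_i$. Let $C_i$ be the set of cells outside $C_{<i}$ that are written during epoch $i$ in the run on $Y$ or on one of these copies.

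Just before the prediction, the memory of the run on any such copy agrees with that of the run on $Y$ outside $C_i$. To see this, note that in the run on $Y$, every cell written after epoch $i$ is recorded in $Z_i$, and the recorded contents are the final ones. A copy has the same joint law with $F_i$ as $Y$ has, so almost surely the same is true of its run. The two runs also agree before epoch $i$. Hence they can differ only in cells of $C_i$.

**The prediction must probe $C_i$.** We have $|C_{<i}|\le2(r+1)t_uB^{i-1}$, so $Z_i$ has entropy $\mathcal O(dwt_uB^{i-1})$. The marks at depth $i$ are independent of each other, of $\rho$ and of the other marks. Therefore the mutual informations $I(Y_a;F_i)$, summed over the $B^i$ vertices $a$ at depth $i$, total at most this entropy.

Now let $a$ be the ancestor of $x$ at depth $i$, and let $q:=\Pr(Y_a=1\mid F_i,x)$. Since $a$ is uniform, Pinsker's inequality gives $\mathbb E(q-p)^2=\mathcal O(dwt_u/B)$. For large $\kappa$ it follows that

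$$\Pr(q<p/2)=\mathcal O(d^3wt_u/B)\le1/10.$$

If $q\ge p/2$, the probability that no copy marks $a$ is at most $e^{-rp/2}=e^{-3}<1/10$.

Given $F_i$ and $x$, the first copy that marks $a$, if there is one, has the law of $Y$ conditioned further on $Y_a=1$. Let $\theta$ be the conditional probability that the algorithm errs on this copy. The algorithm has error probability at most $1/10$ on every fixed stream, so

$$\mathbb E[q\theta]=\Pr\big(Y_a=1\text{ and the algorithm errs on }(Y,x)\big)\le p/10.$$

Thus the probability that $q\ge p/2$ and the algorithm errs on this copy is at most $2/10$.

Finally, $x$ has a marked ancestor under $Y$ with probability at most $dp=1/10$, and the algorithm errs on $(Y,x)$ with probability at most $1/10$.

These five failure probabilities sum to at most $6/10$. Outside these events, the runs on $Y$ and on the copy give different answers, so the prediction in the run on $Y$ probes a cell of $C_i$. The sets $C_i$ are disjoint, and summing over $i$ gives $t_q\ge2d/5$.

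**The upper bound.** Apply the first part of Theorem 6 with $\epsilon=1/2$, $\delta=1/20$ and $b=\lfloor t_u^{1/3}\rfloor$, and count a failure of the height or load bounds as an error. For large $n$ and $t_u\ge\log^2n$, the update time $\mathcal O(b\log n\log\log n)$ is at most $t_u$. The prediction time is $\mathcal O(\log n/\log t_u)$. □

Some polynomial dependence on $1/\epsilon$ is also necessary, assuming the online matrix-vector conjecture [20]. The conjecture implies that no bounded-error algorithm can multiply an $N\times N$ Boolean matrix by $N$ vectors arriving online in total time $\mathcal O(N^{3-\gamma})$, for any constant $\gamma>0$, even after polynomial preprocessing.

Take the bipartite graph of the matrix, and add a vertex labelled $0$ adjacent to all others. Label the column vertices with the current $0/1$ vector. The mean at a row vertex is $0$ if that entry of the product is $0$, and at least $1/(N+1)$ otherwise. So $\mathcal O(N^2)$ actions at accuracy $\epsilon=1/(3N+3)$, run on $\mathcal O(\log N)$ independent copies, compute all the products. Under the conjecture, no algorithm with polynomial preprocessing can therefore take time $\epsilon^{-(1-\gamma)}n^{o(1)}$ per action. In particular, the exact marginals that [1] computes on trees cannot be obtained at comparable speed on general graphs, although exact samples of the hitting vertex can.
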